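# Identifying an $r$-hop Neighborhood with One Agent in $|N^r(v)|\cdot\mathrm{poly}(\log\log r)$ Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

AgentNet is a graph neural network whose agents walk on the input graph. Its main expressiveness theorem states that one agent can identify the $r$-hop neighborhood $N^r(v)$ of its starting node up to isomorphism in $O(r\cdot|N^r(v)|)$ steps. The best published exploration algorithm applicable to this task has overhead $O(\log r)$, measured against the number of edges. We show that $O(|N^r(v)|\cdot(\log\log r)^6)$ steps suffice in every graph, with an agent that never leaves $N^r(v)$. We also show that every traversal that stays inside $N^r(v)$ needs $|N^r(v)|\cdot(\log\log r)^{1/2-o(1)}$ steps in the worst case. The optimal overhead of such traversals is therefore $(\log\log r)^{\Theta(1)}$.

## 1 Introduction

Many graph learning tasks depend only on the surroundings of a few nodes. Models that walk on the graph can exploit this, because their cost is the length of the walk. It is therefore important to know how long a walk must be before it determines the surroundings of its starting point.

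Martinkus, Papp, Schesch and Wattenhofer [1] studied this question when they introduced AgentNet. Their Theorem 2 shows that an agent starting at $v$ can separate all non-isomorphic $r$-hop neighborhoods in $O(r\cdot|N^r(v)|)$ steps. The factor $r$ comes from iterative deepening. One depth-limited search is not enough: a shortcut found late can reveal that the search turned back too early in a region it has already left.

There is a real tension behind this factor. An agent that advances evenly in all directions crosses the inner part of the neighborhood many times. An agent that finishes one region before starting the next may have to repeat its work after every shortcut.

We resolve this tension up to a power of $\log\log r$. Our agent may work ahead in a region, but the more work it does there, the larger the area in which it must first finish the work closer to $v$. A large loss can then only come from a shortcut that joins distant regions, and there cannot be many of these. The resulting overhead is $O((\log\log r)^6)$, which improves on both the factor $r$ of [1] and the factor $\log r$ from the exploration literature [2]. We complement this with a lower bound: for agents that stay inside the neighborhood, some power of $\log\log r$ is unavoidable.

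## 2 Related work

### 2.1 Graph exploration

**Neighborhoods.** Let $e(r)$ be the number of edges with an endpoint at distance less than $r$ from $v$. Awerbuch, Betke, Rivest and Singh [3] search up to distance $r$ at a cost nearly linear in the size of a slightly larger ball. Duncan, Kobourov and Kumar [4] achieve cost $O(e((1+\alpha)r))$ for every fixed $\alpha>0$. These larger balls can be arbitrarily bigger than $N^r(v)$.

The closest result to ours is the $O(e(r)\log r)$ algorithm of Bouchard, Dieudonné, Labourel and Pelc [2]. To our knowledge, it is the best published bound in terms of the ball itself, even when $r$ is known. Their algorithm does not need to know $r$. Ours does, as does the one in [1].

**Whole graphs.** Distance-constrained exploration [5] and online exploration of weighted graphs [6] require the agent to visit the entire graph, so their guarantees refer to the entire graph.

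### 2.2 Techniques

Our tasks use connected pieces of a prescribed size, a simplified form of the tree-pruning method of [4, 2]. Resuming blocked work at the moment when its last obstacle disappears is an idea of Kalyanasundaram and Pruhs [7]. Working ahead at the risk of repetition is familiar from optimistic simulation [8], and permits of geometrically growing sizes resemble the resource controller of Afek, Awerbuch, Plotkin and Saks [9]. Our count of shortcuts is a variant of the girth argument for spanners [10]. We prove everything we need about these devices.

## 3 AgentNet model

In each step, an AgentNet agent updates the embedding of its node, aggregates the embeddings of the neighbors, updates its own embedding, and samples its next position. As in [1], node features come from a finite set, degrees are bounded by an arbitrary finite $\Delta$, and $N^r(v)$ is the subgraph induced by the nodes within distance $r$ of $v$. Isomorphisms preserve $v$ and the features. No constant in our bounds depends on $\Delta$. We assume $r\ge16$, since the bound of [1] is linear for bounded $r$.

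An agent that labels every node with the time of its first visit always knows the subgraph induced by the visited nodes. We call this subgraph the *map*. The agent also knows how many unvisited neighbors each visited node has.

A *traversal strategy* uses this information and $r$ to choose one of three actions: move to a specified visited neighbor, move to an unvisited neighbor, or stop. In the second case, an adversary chooses the neighbor. The strategy must stop, and it must have visited all of $N^r(v)$ by then. It is *confined* if it never leaves $N^r(v)$ in any graph. Iterative deepening is a confined strategy.

## 4 Theoretical analysis

We first give the faster traversal and its consequences, and then the lower bound. The proofs are in Appendices A and B.

### 4.1 Expressiveness with fewer steps

**Theorem 1.** *There is a deterministic confined traversal strategy that takes $O(|N^r(v)|\cdot(\log\log r)^6)$ steps in every graph.*

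The strategy divides the distances from $v$ into about $\log r$ levels of geometrically decreasing width, and it divides the work on each level into small tasks. The total work is linear, apart from tasks executed before the earlier levels around them are finished.

Finishing each level everywhere before starting the next would cost one tour per level. Instead, a task asks for permission at $O(\log\log r)$ earlier level boundaries, given by the binary expansion of its level. We show that at most a quarter of the work is then premature, and that obtaining the permissions is cheap.

At the end, the map equals $N^r(v)$. This gives our improvement of Theorem 2 of [1].

**Theorem 2.** *For all $r$, $\Delta$ and $\varepsilon>0$, there is a single-agent AgentNet with the following property. After $\ell=O(|N^r(v)|\cdot(\log\log r)^6)$ steps from any node $v$, its embedding is, with probability at least $1-\varepsilon$, a fixed injective code of the isomorphism type of $N^r(v)$.*

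The error $\varepsilon$ comes only from the softmax in the transition step, as in [1]. The bounds of [1] for counting subgraphs and cycles improve in the same way.

**Corollary 3.** *Let $H$ be a rooted graph whose nodes are within distance $r$ of its root. An AgentNet can count the occurrences of $H$ rooted at $v$, with probability at least $1-\varepsilon$, in $O(|N^r(v)|\cdot(\log\log r)^6)$ steps. This includes cycles of length at most $2r+1$.*

The proof of Lemma 6 in [1] suggests that a tight lower bound for cycle counting would contain the factor $r$. Corollary 3 rules this out.

The gain over [2] does not come from the agent's view of its neighbors. In the *port model* of [2], nodes have distinct labels, and an agent entering a node learns only its label, its degree and the incoming port.

**Corollary 4.** *In the port model, a deterministic agent that knows $r$ can visit every node within distance $r$ using $O(e(r)\cdot(\log\log r)^6)$ edge traversals.*

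### 4.2 Limits of confined traversal

On trees, a depth-limited search takes linear time. In general graphs, no confined strategy does.

**Theorem 5.** *For every confined traversal strategy and every sufficiently large $r$, there is a graph on which the strategy can be forced to take*
$$\Omega\Big(|N^r(v)|\cdot\sqrt{\log\log r/\log\log\log r}\Big)$$
*steps.*

The construction offers the agent two distant sequences of subproblems. If the agent alternates between them, it pays for the travel. If it gets ahead on one side, a shortcut appears and forces it to revisit a solved subproblem. These costs add up when the construction is nested.

## 5 Conclusion

One agent can identify its $r$-hop neighborhood with an overhead polynomial in $\log\log r$. For confined traversals, this is optimal up to the exponent, which lies between $1/2$ and $6$. Our lower bound concerns the worst case and uses large degrees. It does not exclude a linear bound in expectation, or for agents that may leave the neighborhood. Our results are asymptotic statements about expressiveness, and we make no claim about which strategies are found by training.

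## A Proofs for Section 4.1

Let $n=|N^r(v)|$, and let $\hat d$ be the distance in the current map. This distance never increases over time. The *slack* of a node is $s(u)=r-d_G(v,u)$. The *known slack* of a visited node is $\hat s(u)=r-\hat d(v,u)\le s(u)$.

The agent first runs a depth-first search until it has visited $r$ nodes, and then returns to $v$. This search is confined and takes $O(n)$ steps. If it ends earlier, the whole component is known and the agent stops. We may therefore assume that the map has at least $r$ nodes and that $n\ge r$.

### A.1 Dividing the work into tasks

Let $L=\lceil\log_2r\rceil-2$. For each *level* $i\in\{0,\dots,L-1\}$, let $w_i=2^{L-1-i}$. Thus $4w_0<r\le8w_0$.

The agent maintains a tree of *centers*. A center of level $i$ has *weight* $w_i$, sits at a visited node, and is active or inactive. Initially there is only the root, which has level $0$, sits at $v$, and is active.

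Each level has its own set of marked nodes, initially empty. A level-$i$ *probe* from an unmarked node is a depth-first search through unmarked nodes. It marks the nodes it reaches, stops when it is exhausted or has marked $w_i$ nodes, and returns. If it marks $w_i$ nodes, these form a *piece*. The pieces of one level are disjoint and connected. Every marked node with an unmarked neighbor lies in a piece.

A *task* of an active center $c$ of level $i$ has weight $w=w_i$. It performs the first applicable operation below, using the marks of level $i$.

- **(T1)** If the node of $c$ is unmarked, probe from it.
- **(T2)** Suppose a marked node $u$ has an unmarked neighbor and satisfies $\hat d(c,u)\le5w$ and $4w<\hat s(u)\le9w$. Traverse its piece, probing from unmarked neighbors of the piece. Stop when none are left or when the probes of this task have marked at least $w$ nodes.
- **(T3)** Suppose $i<L-1$, and a visited node $u$ with $\hat d(c,u)\le5w$ and $\hat s(u)=4w$ has map distance more than $w/2$ from every center of level $i+1$. Create an inactive center of level $i+1$ at $u$, as a child of $c$.
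- **(T4)** Otherwise, *link* $c$ to every center of level $i+1$ within map distance $10w$, make all these centers active, and make $c$ inactive. This is a *closing* task. It links $c$ to all its children.

A task starts and ends at $c$ and takes $O(w)$ steps. It is confined, because every newly visited node is within distance $2w$ of a node with known slack above $4w$.

Every sequence of tasks is finite. Indeed, (T1) and (T2) mark new nodes of $N^r(v)$, and (T3) uses each node at most once per level. The number of closing tasks is then finite by induction on the level. In the rest of this subsection, we fix any sequence of tasks that ends with no active center.

**Lemma 6.** *If $4w_j\le s(u)\le8w_j$, then some center $c$ of level $j$ executes a closing task at a time when $u$ is visited, $\hat s(u)=s(u)$, and $\hat d(c,u)\le5w_j$.*

*Proof.* We use induction on $j$. Fix a shortest path from $v$ to $u$. If $j=0$, let $q=v$ and let $c$ be the root. Otherwise, let $q$ be the node of this path with slack $8w_j=4w_{j-1}$, and consider the closing task of level $j-1$ that the lemma gives for $q$. Since (T3) did not apply, some center $c$ of level $j$ has $\hat d(c,q)\le w_j$. This closing task makes $c$ active.

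Consider the next closing task of $c$. Follow a shortest map path from $c$ to $q$, and then the fixed path from $q$ to $u$. This walk has length at most $5w_j$. Its first node is marked, because (T1) does not apply.

Suppose the walk is marked up to a node $u'$ before its end. Then $\hat d(c,u')\le5w_j$. If $u'$ comes before $q$, then $7w_j\le\hat s(u')\le9w_j$. Otherwise $\hat s(u')=s(u')\in(4w_j,8w_j]$. Since (T2) does not apply, the next node is marked too. Hence the entire walk is visited, which proves the claim. ∎

Call a task of $c$ *premature* if a later closing task links to $c$, whether or not that link is new. Let $W$ be the total weight of all tasks, $F$ that of the premature tasks, and $Z$ that of all centers. Every center executes a task, so $Z\le W$.

**Lemma 7.** *We have $W\le31n+2F$.*

*Proof.* Consider a non-premature task of type (T2) or (T3), at a center $c$ of level $i$. We claim that its node $u$ has $s(u)\le9w_i$.

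Otherwise, $4w_j<s(u)\le8w_j$ for some $j<i$. When our task starts, $\hat s(u)<s(u)$, so the closing task that Lemma 6 gives for $u$ comes later. Let $c'$ be the ancestor of $c$ at level $j+1$, possibly $c$ itself. Then
$$\hat d(u,c')\le5(w_i+\dots+w_{j+1})<5w_j,$$
so that closing task links to $c'$. Subsequent closing tasks link to each center on the tree path from $c'$ down to $c$. Thus our task is premature, a contradiction.

Let $n_i$ count the nodes with slack in $(2w_i,11w_i]$. Then $\sum_in_i\le3n$. A non-premature task (T2) of level $i$ only marks such nodes, and its piece consists of such nodes. It either marks $w_i$ new nodes or leaves its piece without unmarked neighbors. These tasks therefore have total weight at most $2n_i$.

For a non-premature task (T3) of level $i$, take the ball of radius $w_i/4$ around $u$ in the map at that time. It has more than $w_i/4$ nodes, all counted by $n_i$. These balls are disjoint by the distance condition in (T3). These tasks therefore have total weight at most $4n_i$. It follows that $Z\le w_0+(12n+F)/2$.

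Finally, each center has at most one task (T1), and all its closing tasks except the last are premature. Hence
$$W\le F+18n+2Z\le31n+2F.$$
∎

### A.2 Scheduling the tasks

It remains to order the tasks so that both $F$ and the travel between tasks are small.

**Parameters.** Let $h=\lceil\log_2L\rceil+2$, so that $3\le h=O(\log\log r)$. Let $\lambda$ be the least power of two with $\lambda\ge200h$, and let $A=4h\lambda$. Let $P$ be the least power of two with $P\ge4C_1Ah^2$, where $C_1\ge1$ is the absolute constant of Lemma 11. Thus $2\lambda\le P=O(h^4)$. A *scale* is one of the numbers $1,\lambda,\lambda^2,\dots$

**Distances between centers.** Give each tree edge and each link between levels $i$ and $i+1$ the length $w_i$, and treat them as undirected. Let $d_{m,\tau}$ be the distance on all centers ever created that uses

- all tree edges, and
- the links made up to time $\tau$ by centers of level less than $m$.

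The agent can evaluate $d_{m,\tau}$ on the existing centers for every past or present $\tau$, since future centers only add pendant trees. On existing centers, $\hat d\le10d_{m,\tau}$ from time $\tau$ on.

For the analysis, let $\delta_m$ be the final value of $d_{m,\tau}$. Then $\delta_m\le d_{m,\tau}$, and $\delta_m$ is non-increasing in $m$. In all these metrics, a center is within distance $2b$ of its ancestor of weight $b$.

**Gates.** For $1\le m<L$, let $\mathrm{low}(m)$ be the largest power of two dividing $m$, and let $m^\pm=m\pm\mathrm{low}(m)$. Intervals $[m^-,m^+)$ with the same value of $\mathrm{low}(m)$ are disjoint, and there are at most $h$ such values. Iterating $m\mapsto m^-$ reaches $0$ within $h$ rounds. The intervals met along the way are nested and growing.

There is a *gate* for each $m\in\{0,\dots,L-1\}$. It receives *requests*, each made at a center and having a scale as its size. Before each task, an active center of level $i$ sends requests of total size $Pw_i$ to gate $i$. The size of each is the largest scale not exceeding $Pw_i$, which is more than $2w_i$. The task is executed once all these requests are granted. Gate $0$ grants every request immediately.

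Each gate $m\ge1$ manages its own *permits*. A permit has a center $x$ and a size $t$, and it is private or shared. It is first *closed*, later *open*, and possibly in the end *spent*.

- A permit created at time $\tau$ *covers* the centers $y$ with $d_{m,\tau}(x,y)\le t$.
- At a later time $g$, it receives a *range* $b\ge t$. From then on it *burdens* the centers $y$ with $d_{m,g}(x,y)\le\lambda b/2$.

Later links do not change these two sets. Gate $m$ handles a request of size $t$ at $c$ as follows.

**(G1)** If an open shared permit of size $t'>t$ covers $c$, it *serves* the request, which is granted immediately. The permit becomes spent once it has served a total size of more than $(1-1/\lambda)t'$.

**(G2)** Otherwise, a *job* starts at $c$. It sets $B=t$ and handles the sizes $t'=t,\lambda t,\lambda^2t,\dots$ for as long as $t'\le B$. If $t'>t$ and a closed shared permit of size $t'$ covers $c$, the job *joins* that permit and moves on to the next size. Otherwise it does the following.

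1. It creates a closed permit of size $t'$ at $c$. This permit is private if $t'=t$ and shared if $t'>t$.
2. It makes a request of size $t'$ at $c$ to gate $m^-$, and pauses until this is granted.
3. It finds the least scale $b\ge t'$ such that the permits of gate $m$ with range $b$ that burden $c$ have total size less than $Ab$. It gives the new permit range $b$ and sets $B=\max(B,b)$.

The job's private permit serves the original request and no other. In particular, no permit serves a total size larger than its own.

**(G3)** Closed permits created or joined by the same job belong to the same *group*, and groups that share a permit are merged. All permits of a group open as soon as both of these conditions hold:

- (a) No permit of the group covers the center of an unfinished job of gate $m$.
- (b) For each permit of the group, with center $x$ and range $b$, no active center $y$ of level less than $m$ has $d_{m,\tau}(x,y)\le\lambda b/2$ at the current time $\tau$.

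By the nesting of the intervals, every request to gate $m$ is made at a center whose level is in $[m,m^+)$. Its size exceeds the weight of that center.

**The walk.** The gates exist in the agent's memory. The agent starts by making the requests of the root. It keeps an itinerary, and inserts closed detours from its current position at the front:

- When a group opens, the agent tours the centers of its permits. At each private permit, it grants the request served by that permit. The job or task waiting for this request continues at that center.
- After a closing task, the agent visits each newly active center and makes the requests for its next task.

After any other task, the agent makes the center's next requests on the spot.

**Lemma 8.** *At any time, let $X_m$ be the total size of the permits created by gate $m\ge1$, and let $Q_m$ be the total size of the requests it has received. Then $X_m\le(1+1/h)Q_m$.*

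*Proof.* The private permits and the spent shared permits have total size at most $Q_m/(1-1/\lambda)$.

Consider a shared permit of size $\lambda b$, created by a job at $c$. An earlier permit created by this job has size at most $b$ and range at least $\lambda b$. Therefore, before the shared permit was created, $c$ was burdened by permits of range $b$ with total size at least $Ab$. Call these permits its *backing*.

We claim that unspent shared permits $\pi,\pi'$ of size $\lambda b$ have disjoint backings. Suppose they do not, and let $\pi$ be the older one. A common backing permit burdens both centers, and it received its range before $\pi$ was created. By the triangle inequality, $\pi$ covers the center of $\pi'$.

Now $\pi$ was not open when the job creating $\pi'$ started, since otherwise (G1) would have applied. It did not open during that job, by (G3a). So it was closed when $\pi'$ was created, and the job would have joined a permit instead. This contradiction proves the claim.

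Backings for different sizes have different ranges. Hence the unspent shared permits have total size at most $\lambda X_m/A=X_m/(4h)$. Altogether,
$$X_m\le\Big(1-\frac1{4h}\Big)^{-2}Q_m\le\Big(1+\frac1h\Big)Q_m.$$
∎

**Lemma 9.** *The walk ends with no active center, after $O(\lambda hPW)$ steps.*

*Proof.* There are finitely many tasks. Each $Q_m$ consists of the requests for tasks of level $m$, together with $X_{m'}$ for the gates $m'$ with $(m')^-=m$. By Lemma 8, there are finitely many permits, so the itinerary eventually becomes empty.

Suppose some center is then active, and let $i$ be the least level of such a center. Condition (G3b) holds in all gates $m\le i$. By induction on $m$, these gates have granted all their requests: once gate $m^-$ has done so, all jobs of gate $m$ have finished, so all its groups have opened. Thus the pending task of level $i$ would have been executed, a contradiction.

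Applying Lemma 8 along the chains $m,m^-,\dots$ now gives
$$\sum_mX_m\le h(1+1/h)^hPW\le3hPW.$$

The tasks and the visits to newly active centers take $O(W)$ steps. Consider the tour of a group of total size $T$. Consecutive permits of a job have sizes $t'$ and $\lambda t'$ and cover a common center, so their centers are within map distance $20\lambda t'$. Such pairs connect the group. Charging each edge of a rooted spanning tree to its child endpoint shows that the tree has length at most $20\lambda T$.

A group can only open at the end of a job or of a closing task. In the first case, the agent is at a center covered by one of the group's permits. In the second case, it is within map distance $5\lambda b$ of a permit of the group with some range $b$. By (G2), the group contains a permit of size at least $b$, so $b\le T$. Either way, the detour takes $O(\lambda T)$ steps. Each permit opens only once, and the lemma follows. ∎

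### A.3 Bounding the premature work

Consider a request made for a task of level $i\ge1$ at a center $c$. Let $0=m_0<m_1<\dots<m_p=i$ satisfy $m_{k-1}=m_k^-$. The *pedigree* of the request is the following sequence of permits $\pi_1,\dots,\pi_p$. The permit $\pi_p$ serves the request, and $\pi_{k-1}$ serves the request made in step 2 of (G2) for $\pi_k$.

Thus $\pi_k$ belongs to gate $m_k$. Write $x_k,t_k,b_k$ for its center, size and range. Let $g_k$ be the time at which it received its range, and $o_k$ the time at which it opened. Then
$$g_1\le o_1\le g_2\le\dots\le g_p\le o_p,$$
and the task is executed after $o_p$.

A private permit has the same center and size as the request it serves. A shared permit covers the center of the request and is at least $\lambda$ times larger. Summing a geometric series gives
$$t_1\ge\dots\ge t_p>2w_i,\qquad\delta_i(c,x_k)\le2t_k.\tag{1}$$

No permit serves more than its own size. By induction down the gates, the task requests that have a given permit in their pedigree therefore have total size at most the size of that permit.

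Call a permit of gate $m$, with center $x$ and range $b$, *suspect* if one of the following holds:

- **(S1)** $b<w_{m^-}$.
- **(S2)** $b\ge w_{m^-}$, the permit burdens every center within $\delta_{m^-}$-distance $\lambda b/2$ of $x$, and some center $y$ of level at least $m^-$ satisfies
$$\delta_{m^-}(x,y)>\lambda b/4,\qquad\delta_{m^+}(x,y)\le5b.$$

**Lemma 10.** *Every request of a premature task has a suspect permit in its pedigree.*

*Proof.* Tasks of level $0$ are never premature, so we may use the notation above. Let $D_k$ be the least $\delta_i$-distance from $c$ to a center of level less than $m_k$ that executes a task after $o_k$. If there is no such center, let $D_k=\infty$. Also let $D_0=\infty$. Since the task is premature, $D_p\le2w_i<t_p$.

*Choosing the permit.* Say that $k$ *witnesses* a scale $b$ if $D_k\le b\le b_k$. Thus $p$ witnesses $t_p$. Let $b^*$ be the largest scale such that all scales from $t_p$ to $b^*$ are witnessed. Let $j$ be the least index with $D_j\le\lambda b^*$.

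The scale $\lambda b^*$ is not witnessed, so $t_p\le b_j\le b^*$. Hence $b:=b_j$ is witnessed by some $k$, and $k\ge j$ by the choice of $j$. We have obtained
$$D_k\le b\le b_k,\qquad t_k\le t_j\le b,\qquad D_{j-1}>\lambda b.\tag{2}$$
We show that $\pi_j$ is suspect. Put $a=m_{j-1}=m_j^-$. If $b<w_a$, then (S1) holds, so assume $b\ge w_a$.

*Nearby links of early levels are known.* Let $x\in\{x_j,x_k\}$, $m\ge a$ and $\tau\ge g_j$. We claim that
$$\delta_a(x,y)\le\lambda b/2\quad\Longrightarrow\quad d_{m,\tau}(x,y)\le\lambda b/2.\tag{3}$$
For $j=1$ this is immediate, since $\delta_0$ uses no links. Otherwise, by (1) and (2), a shortest $\delta_a$-path from $x$ to $y$ stays within $\delta_i$-distance $2b+\lambda b/2\le\lambda b$ of $c$. Its centers of level less than $a$ thus execute no task after $o_{j-1}\le g_j$. All its links therefore exist at time $\tau$, which proves (3). In particular, $\pi_j$ satisfies the burdening condition of (S2).

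*Finding a shortcut.* Take a center that realizes $D_k$. If it was not active at time $o_k$, then a center of the preceding level activated it later, through a link. Pass to that center and repeat. Since the root is never reactivated, this trace ends at a center $y$ that was active at time $o_k$. Every center on the trace executes a task after $o_k$.

If the trace contained a center of level less than $a$, the first such center would be within $\delta_i$-distance $b+4w_a\le5b$ of $c$. This contradicts $D_{j-1}>\lambda b$. So the level of $y$ lies in $[a,m_k)$, and
$$\delta_i(c,y)\le b+2w_a\le3b.$$

By (G3b), we have $d_{m_k,o_k}(x_k,y)>\lambda b_k/2\ge\lambda b/2$. By (3), this gives $\delta_a(x_k,y)>\lambda b/2$. Hence one of $x_k$ and $y$ has $\delta_a$-distance more than $\lambda b/4$ from $x_j$. Both have level at least $a$ and are within $\delta_i$-distance $5b$ of $x_j$. Since $i<m_j^+$, condition (S2) holds. ∎

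**Lemma 11.** *The suspect permits have total size at most $C_1Ah^2Z$, where $C_1$ is an absolute constant that does not depend on $P$.*

*Proof.* We use the following packing bound. Suppose some permits of one gate have range $b$, and each burdens the centers of all the others. Then their total size is at most $(A+1)b$. This follows by applying step 3 of (G2) to the last of them to receive its range.

Let $V_b$ be the set of centers of weight $b$. Then $\sum_bb|V_b|\le Z$.

*Permits of type (S1).* The center of such a permit has an ancestor in $V_b$ whose level lies in $[m^-,m^+)$. Centers with the same ancestor are within tree distance $4b$, so the packing bound applies to them. Each level lies in at most $h$ of the intervals. The total size is thus at most $(A+1)hZ$.

*Permits of type (S2).* Fix the range $b$. All tree distances are at most $4w_0$, so (S2) forces $b\le w_0$. For each gate $m$, choose a maximal set of centers of such permits with pairwise $\delta_{m^-}$-distance more than $\lambda b/4$. By the burdening condition and the packing bound, the permits within distance $\lambda b/4$ of one chosen center have total size at most $(A+1)b$.

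Replace each chosen center $x$, and its center $y$ from (S2), by their ancestors in $V_b$. These exist because $b\ge w_{m^-}$. Put $\rho=18b$, and note that $\lambda b/4-4b\ge2(h+1)\rho$. We obtain a set $U_m\subseteq V_b$, with one member for each chosen center, such that:

- distinct members have $\delta_{m^-}$-distance more than $2(h+1)\rho$;
- each member $u$ has a *partner* $u'\in V_b$ with $\delta_{m^-}(u,u')>2(h+1)\rho$ and $\delta_{m^+}(u,u')\le\rho/2$.

It suffices to prove that
$$\sum_m|U_m|=O(h|V_b|),\tag{4}$$
where $m$ ranges over the gates with one fixed value of $\mathrm{low}(m)$. Multiplying by $(A+1)b$ and summing over $b$ and the at most $h$ values then gives the lemma. The gates in (4) have disjoint intervals, and there are at most $L$ of them.

Let $B_j(u,R)=\{z\in V_b:\delta_j(u,z)\le R\}$. Call $u$ *$j$-dense* if $|B_j(u,(h+1)\rho)|>L$. The $m^-$-dense members of $U_m$ have disjoint balls, so there are at most $|V_b|/L$ of them. They contribute at most $|V_b|$ to (4). A center is $m^+$-dense but not $m^-$-dense for at most one of our gates, so such members also contribute at most $|V_b|$. Call the remaining members *sparse*.

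A *good pair* for $m$ consists of two centers $u,u'\in V_b$ with
$$\delta_{m^-}(u,u')>2h\rho,\qquad\delta_{m^+}(u,u')\le\rho,\qquad|B_{m^-}(u,h\rho)|,\ |B_{m^-}(u',h\rho)|\le L.$$
A sparse member and its partner form a good pair. So do two sparse members with the same partner.

Take a maximal family of disjoint good pairs, and let $f_m$ be their number. At most $2f_m$ sparse members occur in the family. By maximality, the other sparse members have distinct partners, all of which occur in the family. Hence there are at most $4f_m$ sparse members.

To bound $\sum_mf_m$, define
$$\Phi_j(u)=\sum_{z\in B_j(u,h\rho)}2^{-\delta_j(u,z)/\rho}.$$
This is at least $1$ and non-decreasing in $j$. Consider a good pair with $\Phi_{m^-}(u)\le\Phi_{m^-}(u')$.

The centers outside $B_{m^-}(u',(h-1)\rho)$ contribute at most $L2^{1-h}\le1/2$ to $\Phi_{m^-}(u')$. Each center inside this ball lies outside $B_{m^-}(u,h\rho)$. It contributes to $\Phi_{m^+}(u)$ at least half of what it contributes to $\Phi_{m^-}(u')$. Therefore
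$$\Phi_{m^+}(u)\ge\Phi_{m^-}(u)+\tfrac12\big(\Phi_{m^-}(u')-\tfrac12\big)\ge\tfrac54\Phi_{m^-}(u).$$
Also $\Phi_{m^-}(u)\le L$. Since the intervals are disjoint, each center plays the role of $u$ at most $1+\log_{5/4}L=O(h)$ times. This proves (4). ∎

### A.4 From the traversal to AgentNet

*Proof of Theorem 1.* The requests of the premature tasks have total size $PF$. By Lemmas 10 and 11 and the choice of $P$,
$$PF\le C_1Ah^2Z\le PW/4.$$
Lemma 7 now gives $W\le62n$. By Lemma 9, the walk takes $O(\lambda hPn)=O(h^6n)$ steps.

By Lemma 6, every node within distance $r-4$ of $v$ has then been visited. For $j=r-4,\dots,r-1$, the agent traverses a spanning tree of its map. At each node with distance $j$ from $v$, it visits every unvisited neighbor and returns. These distances are known, because all nodes within distance $j$ are already in the map. The four sweeps are confined, take $O(n)$ steps, and complete $N^r(v)$. ∎

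*Proof of Theorem 2.* We use the injective encoding of [1, Appendix A.1]. The node update keeps the node's features and records the time of its first visit. The aggregation encodes the multiset of neighboring embeddings injectively. The agent update appends the result to the agent's history. This history determines the map and the next action of the strategy in Theorem 1.

The transition function gives a large logit to the required visited neighbor, or to all unvisited neighbors, and logit $0$ to the other options. Once the strategy stops, the agent replaces its embedding by the index of the isomorphism type of its map, and keeps this value.

For fixed $r$, $\Delta$ and feature set, only finitely many histories occur before the strategy stops. The required functions therefore need to be specified on finite sets only, and multi-layer perceptrons can realize them. With sufficiently large logits, the probability of any unintended move is at most $\varepsilon$. ∎

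*Proof of Corollary 3.* The count is a function of the isomorphism type of $N^r(v)$. Use this function as the readout in Theorem 2. ∎

*Proof of Corollary 4.* Subdivide every edge by a midpoint. The $2r$-hop neighborhood of $v$ in the new graph has at most $2e(r)+1$ nodes. The agent simulates Theorem 1 in this graph.

On its first simulated visit to a midpoint, the agent crosses the corresponding edge and returns, recording the label and port at the far end. It thus always knows the adjacencies between visited nodes and visited midpoints, and which ports lead to unvisited midpoints. Each simulated step costs $O(1)$ edge traversals. ∎

## B Proofs for Section 4.2

The adversary builds the graph during the walk, giving all nodes the same features. A *stub* is an edge from a visited node to an unvisited one.

A confined strategy never takes a stub at a node of known slack $0$. If it did, the adversary could end every stub in a new leaf, and the move would leave $N^r(v)$. Similarly, the strategy cannot stop while a node of positive known slack has a stub.

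A *ray* is a pendant path that the adversary extends whenever the agent takes its last stub. When the walk ends, all remaining stubs receive leaves. This gives a finite graph consistent with the walk.

### B.1 The construction

Fix an even integer $M\ge4$ and let $K=M^2$. Define
$$R_0=4,\quad\mu_0=4K,\qquad R_{j+1}=5(\mu_j+1)R_j^M,\quad\mu_{j+1}=10M^2\mu_jR_j^M.$$

For $0\le j\le K$ and an integer $q\ge1$, a *$(j,q)$-gadget* has *rank* $j$, *depth* $S=R_jq$ and *mass* $V=\mu_jq$. It is attached at a node called its *entry*. Some of its edges are *outlets*, and the gadget is *solved* when the agent takes the last of them. The enclosing gadget decides where this last outlet leads. Each outlet will be taken from a node at map distance less than $S-q$ from the entry.

**Rank zero.** A $(0,q)$-gadget consists of one outlet and $2K$ rays, called *hairs*, all attached at the entry.

**Higher ranks.** For a $(j+1,q)$-gadget, put
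$$q_l=5qR_j^{M-l}\quad(0\le l\le M),\qquad D=\mu_jq_0,\qquad U=MD.$$
Then $S=D+q_0$ and $V=2MU$. The gadget has two *sides*. Each side begins with a path of length $D$, its *leg*, from the entry to its *junction* $0$. It continues with stages $1,\dots,M$.

Stage $l$ consists of $MR_j^l$ copies of the $(j,q_l)$-gadget, all with junction $l-1$ as their entry. They have depth $q_{l-1}$ and total mass $U$. The last outlet of each copy leads to a leaf, except in the copy that is solved last. Solving that copy *finishes* the stage. Its last outlet leads along a new path to junction $l$, which is placed at distance exactly $q_{l-1}-q_l$ from junction $l-1$.

Every junction carries one further ray, its *antenna*. Junction $M$ of each side also carries an outlet. This outlet leads to a leaf unless it is the last outlet of the gadget to be taken.

**The shortcut.** Suppose one side finishes stage $l$ when the other side has already finished stage $l+2$. The first time this happens in a gadget, the adversary makes two changes. Let $a$ be junction $l+1$ of the side that is ahead.

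1. It joins the antenna of $a$ to the still unvisited antenna of junction $l$ of the side that is behind. Together they form a path of length $q_l-q_{l+1}-4q$.
2. In stage $l+2$ of the side that is ahead, it places a *checkpoint* on every hair that is still a ray, at distance $q_{l+1}+2q$ from $a$. The onward edge of each checkpoint becomes an outlet of the present gadget. Unless it is the last outlet taken, it simply continues the ray.

**Consistency.** We check that the following holds for every $(j,q)$-gadget from the time its entry is visited:

> (★) The entry has known slack in $[S,S+q]$. If the last outlet leads to a junction, that junction has known slack at most $2q$.

We will arrange this for the outermost gadget. Assume that it holds for some gadget of positive rank. Inside this gadget, junction $l$ has distance $S-q_l$ from the entry, or $S-q_l-4q$ if a fully visited shortcut improves it. A route that enters through the last outlet gives slack at most $2q<q_l$. So junction $l$ has known slack in $[q_l,q_l+5q]$. Since $5q\le q_{l'}$ for all $l'$, (★) holds for the gadgets in all stages.

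Until the shortcut is fully visited, $a$ separates its antenna and the later stages of its side from $v$, and $a$ has known slack at most $q_{l+1}+q$. So at most $q_{l+1}+q$ nodes of its antenna have been visited when the shortcut is created. The first change is therefore possible, because $R_j\ge4$ gives
$$q_l-q_{l+1}-4q\ge q_{l+1}+6q.$$

For the same reason, no checkpoint can be reached before the shortcut is fully visited. Afterwards, every checkpoint has distance $S-2q$ from the entry, as required of an outlet. In particular, all shortcuts within a solved gadget have been fully visited, so its internal distances are final.

An unsolved gadget always contains a stub at a node of positive known slack. Hence the agent must solve every gadget.

### B.2 Counting steps and nodes

*Proof of Theorem 5.* Let $M$ be the largest even integer for which $R_K\le r$. The recurrences give
$$\log(R_{j+1}\mu_{j+1})=O(M)\cdot\log(R_j\mu_j),$$
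so $\log\log R_K=O(M^2\log M)$. Hence $M=\Omega(\sqrt{\log\log r/\log\log\log r})$.

Put $q^*=\lfloor r/R_K\rfloor$. Attach a $(K,q^*)$-gadget to $v$ by a path of length $r-R_Kq^*$, and let its last outlet lead to a leaf. This gadget satisfies (★). Let $V^*$ be its mass. The initial path has length less than $R_K\le\mu_K\le V^*$. For each rank, the gadgets of that rank have total mass $V^*$.

*Nodes.* By (★), the hairs of a $(0,q)$-gadget and the path behind its outlet have $O(Kq)=O(V)$ visited nodes. A gadget of positive rank adds two legs, its antennas, at most one shortcut, and the paths behind its outlets. These have
$$O\Big(D+\sum_lq_l\Big)=O(D)=O(V/M^2)$$
visited nodes, not counting hair nodes again. Summing over the $K=M^2$ positive ranks gives $|N^r(v)|=O(V^*)$.

*Steps.* To each gadget of positive rank, we assign $U=V/(2M)$ steps taken before it is solved.

Suppose first that the gadget gets no shortcut. Then both sides finish stage $l$ before either finishes stage $l+2$. For $l=1,3,\dots,M-1$, the time intervals between the two finishes of stage $l$ are thus disjoint. In each interval the agent crosses both legs. This gives $(M/2)\cdot2D=U$ steps.

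Suppose instead that the gadget gets a shortcut. At that moment the agent is on the side that is behind, and all gadgets in stage $l+2$ of the other side are solved. Consider a rank-zero gadget of depth $S'$ within that stage. Each enclosing gadget ends at most one of its hairs, so at least $K$ of them are still rays.

The entry of this rank-zero gadget is within distance $q_{l+1}-S'$ of $a$. Each of its checkpoints therefore lies at least $S'$ steps along its hair. Reaching them takes at least $KS'$ steps inside the hairs, and $KS'$ is the mass of the rank-zero gadget. Summing over the stage again gives $U$ steps.

The steps assigned to a gadget lie either on its own legs or inside smaller gadgets that are already solved. Hence no step is assigned twice. The walk has length at least
$$K\cdot\frac{V^*}{2M}=\frac{MV^*}{2}=\Omega\big(M\cdot|N^r(v)|\big).$$
∎
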